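# BEST ARM IDENTIFICATION WITH SAMPLE REUSE: A FIRST-MOMENT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main theorem of Ivkin, Karnin, Perrone and Zappella (2021): Sequential Halving, run without discarding samples, finds the best of $n$ arms with probability at least $1-\delta$ from $O(\log(n)\log(1/\delta)H_1)$ queries. The proof consists of a Chernoff bound at a fixed time, Markov's inequality and a Riemann sum. It gives an explicit and stronger error bound, which also recovers the guarantee of Karnin, Koren and Somekh (2013) for the version that discards samples.

## 1 INTRODUCTION

Sequential Halving (SH) spreads a budget of queries over a few rungs and removes the empirically worst arms after each one. The analysis of Karnin et al. (2013) uses fresh samples in every rung, since the old samples of a surviving arm are biased by its survival. Ivkin et al. (2021, Theorem 3.2) showed that all samples may be kept. A budget

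$$B\ \ge\ c\,\log(n)\log(1/\delta)\,H_1 \tag{1}$$

then gives error probability at most $\delta$, where $H_1$ is the sum of the inverse squared gaps. The difficulty is that (1) leaves no room for the factors that union bounds over arms or rungs would put inside $\log(1/\delta)$.

Their proof has three stages. A deterministic analysis bounds the required budget using the times $m_i$ after which arm $i$ never again looks as good as the best arm. A blocking argument with Bernstein's maximal inequality bounds the tail of each $m_i$. Finally, a tail bound is needed for the sum of these dependent times.

In this paper we prove (1) with none of these stages. We compare empirical means only at the ends of rungs, and we use only the expected number of arms that beat the best one. The sum over rungs costs nothing because it is a Riemann sum for $\int_0^\infty e^{-at}\,dt$. Section 2 describes the algorithm, and Section 3 contains the entire proof. Appendix A compares with earlier work and credits the ingredients.

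## 2 COST-AWARE SEQUENTIAL HALVING

There are $n\ge2$ arms with unknown values $\mu_1>\mu_2\ge\dots\ge\mu_n$. A query to arm $i$ costs $c_i>0$ and updates an estimate $\hat\mu_i$. Write $c(A)=\sum_{i\in A}c_i$ and $C=c([n])$. The following algorithm is that of Ivkin et al. (2021).

> **Input:** budget $B$, costs $c_i$, maximum resource $R>1$, factor $\eta>1$.
>
> 1. Put $S=\lceil\log_\eta\min\{C/\min_ic_i,\ R\}\rceil$, $b=\lfloor B/S\rfloor$ and $A_1=[n]$.
> 2. For $s=1,\dots,S$:
>    - Spend $b$ on round-robin queries to $A_s$.
>    - Sort $A_s$ by decreasing $\hat\mu_i$, using all queries so far and breaking ties arbitrarily.
>    - Let $A_{s+1}$ be the longest prefix of cost at most $c(A_s)/\eta$.
> 3. Return the first arm in the sorted order of $A_S$.

**Algorithm 1:** Cost-Aware Sequential Halving

If the prefix is empty, we keep the leading arm. This does not change the output of any run on which the original algorithm returns an arm.

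The main theorem concerns unit costs. For completeness, we first record that the adversarial guarantee for general costs also follows from a direct count. It is not used in Section 3.

**Definition 2.1** (Ivkin et al., 2021). *For $i>1$, let $m_i$ be the least positive integer such that $\hat\mu_i<\hat\mu_1$ whenever both arms have been queried the same number $m\ge m_i$ of times. Put $m_1=\max_{i>1}m_i$.*

As in their adversarial analysis, the next statement compares arms after equally many queries, so rungs consist of complete passes. It also takes estimates to be exact at the maximum resource, so $m_i\le R$.

**Proposition 2.2.** *If $\lfloor B/S\rfloor\ge\eta\sum_ic_im_i$, then Algorithm 1 returns arm 1.*

The proof is in Appendix B. The proposition gives their Corollary 2.6 without its two assumptions on the costs, up to the rounding of $S$ and $B/S$ that their statement omits.

## 3 STOCHASTIC BEST ARM IDENTIFICATION

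Let all costs be 1 and let $R=\infty$, so that $S=\lceil\log_\eta n\rceil$. A query to arm $i$ returns a fresh sample $X$ satisfying $\mathbb E\,e^{\lambda(X-\mu_i)}\le e^{\lambda^2/2}$ for all real $\lambda$. The estimate $\hat\mu_i$ is the average of all samples of arm $i$ so far. Put $\Delta_i=\mu_1-\mu_i$ for $i>1$, $\Delta_1=\Delta_2$, and

$$H_1=\sum_{i=1}^n\frac1{\Delta_i^2},\qquad H_2=\max_i\frac{i}{\Delta_i^2}.$$

Since the gaps are nondecreasing, $H_2\le H_1$. (Ivkin et al. print $i/\Delta_i^2$ as the summand of $H_1$. That quantity is larger, so our result covers that reading too.) As usual, we take $\Delta_i\le1$ and read (1) for $\delta\le1/2$. Appendix C shows that (1) needs conventions of this kind.

The sizes $n_s=|A_s|$ are deterministic, with $n_{s+1}=\max\{1,\lfloor n_s/\eta\rfloor\}$ and $n_{S+1}=1$. Thus the algorithm errs exactly when some rung eliminates arm 1. Define

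$$r_s=\Big\lfloor\frac{B}{Sn_s}\Big\rfloor,\qquad t_s=r_1+\dots+r_s,\qquad t_0=0.$$

Rung $s$ makes $r_s$ complete passes, and possibly a partial one. At its end, every arm of $A_s$ has at least $t_s$ samples. We assume $B\ge Sn$, so that $r_s\ge1$.

The idea is as follows. Eliminating arm 1 in rung $s$ requires $n_{s+1}$ arms to beat it, so Markov's inequality gains a factor $1/n_{s+1}$. Up to constants, this factor is proportional to $r_s=t_s-t_{s-1}$, which is the weight that turns a sum over rungs into a Riemann sum.

For $i>1$, let $E_{i,s}$ be the event that $1,i\in A_s$ and $\hat\mu_i\ge\hat\mu_1$ at the end of rung $s$. Survival is part of this event, and we never condition on it. The following is the standard Chernoff bound, with a proof that allows for partial passes.

**Lemma 3.1.** $\ \mathbb P[E_{i,s}]\le2e^{-t_s\Delta_i^2/8}$.

*Proof.* Let $M_j(\lambda)$ be the product of $e^{\lambda(X-\mu_j)-\lambda^2/2}$ over the samples $X$ of arm $j$ in the first $s$ rungs. Each of the $sb$ queries multiplies this product by a factor whose mean, given the past, is at most 1. Hence $\mathbb E\,M_j(\lambda)\le1$. Take $\lambda=\Delta_i/2$. On $E_{i,s}$, both arms have at least $t_s$ samples, and either $\hat\mu_i-\mu_i\ge\lambda$ or $\hat\mu_1-\mu_1\le-\lambda$. So $M_i(\lambda)+M_1(-\lambda)\ge e^{t_s\lambda^2/2}$ on this event, and Markov's inequality gives the claim. □

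**Theorem 3.2.** *If $B\ge Sn$, then Algorithm 1 returns a suboptimal arm with probability at most*

$$\frac{256\,\eta SH_1}{B}\,\exp\Big(-\frac{B}{128\,\eta SH_2}\Big). \tag{2}$$

*In particular, for $0<\delta\le1/2$, it returns the best arm with probability at least $1-\delta$ whenever $B\ge256\,\eta S\log_2(1/\delta)H_1$.*

*Proof.* Put $Q=B/(8\eta S)$. Fix a rung $s$ and let $k=n_{s+1}/2$. Since $r_s\ge B/(2Sn_s)$ and $n_{s+1}\ge n_s/(2\eta)$, we have $r_sk\ge Q$. Therefore

$$\frac1k\le\frac{r_s}{Q},\qquad\text{and}\qquad t_s\Delta_i^2\ \ge\ \frac{r_s\,i}{H_2}\ \ge\ \frac{Q}{H_2}\quad\text{for all }i>k. \tag{3}$$

If rung $s$ eliminates arm 1, then $E_{i,s}$ holds for all $2k$ arms of $A_{s+1}$, and at least $k$ of these have index $i>k$. By Markov's inequality and Lemma 3.1,

$$\mathbb P[\text{rung $s$ eliminates arm 1}]\ \le\ \frac2k\sum_{i>\max\{k,1\}}e^{-t_s\Delta_i^2/8}\ \le\ \frac2Q\,e^{-Q/(16H_2)}\sum_{i=2}^n r_s\,e^{-t_s\Delta_i^2/16}. \tag{4}$$

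The last step applies (3) to $1/k$ and to half of each exponent. Since $r_s=t_s-t_{s-1}$,

$$\sum_{s=1}^S r_s\,e^{-t_s\Delta_i^2/16}\ \le\ \int_0^\infty e^{-t\Delta_i^2/16}\,dt\ =\ \frac{16}{\Delta_i^2}.$$

Summing (4) over $s$ bounds the error probability by $(32H_1/Q)\,e^{-Q/(16H_2)}$, which is (2).

For the last claim, the stated budget is at least $Sn$ because $H_1\ge n$. It makes the first factor of (2) at most 1 and, as $H_2\le H_1$, the second at most $\delta$. □

Since $S\le(1+1/\log_2\eta)\log_2n$, this proves (1) for every $\eta>1$. As in the original proof, $c$ depends only on $\eta$.

The bound (2) says more. It is at most $\delta$ as soon as

$$B\ge256\,\eta S\max\{H_1,\ H_2\ln(1/\delta)\}\qquad\text{or}\qquad B\ge256\,\eta SH_2\ln\frac{eH_1}{\delta H_2}.$$

Both budgets are at least $Sn$, since $H_2\ge n$. The first improves (1), as $\log(1/\delta)$ now multiplies only $H_2$. For the second, $\Delta_i^{-2}\le H_2/i$ gives $H_1/H_2\le1+\ln n$. Hence the budget $O(\log(n)\log(\log(n)/\delta)H_2)$ of Karnin et al. (2013) also suffices when samples are reused.

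## 4 CONCLUSION

Sample reuse in SH can be analyzed by a first-moment count, with no adversarial reduction, maximal inequality or concentration of dependent sums. Ivkin et al. (2021) noted that their guarantee and that of Karnin et al. (2013) are incomparable. For Algorithm 1, both follow from (2).

# APPENDIX

## A RELATED WORK

**Sequential Halving.** Applying Markov's inequality to the number of arms that beat the best one goes back to Median Elimination (Even-Dar et al., 2006). Karnin et al. (2013) use it for SH after setting aside the arms with the smallest gaps, and our counting step is adapted from theirs. They count within the surviving set, which relies on fresh samples. They also bound every rung by the same quantity, which gives a prefactor of order $\log n$. Zhao et al. (2023) refine the analysis of SH for $\epsilon$-good arms, up to logarithmic factors.

**Sample reuse.** Kone et al. (2024) and Li & Cheung (2026) analyze generalizations of SH that keep all samples. Specialized to our setting, their error bounds have a prefactor of order $n\log n$. They therefore call for a budget of order $\log(n)\log(n/\delta)H_2$, which exceeds (1) by a factor $\log n$ when the gaps are equal and $\delta$ is constant. Avoiding selection bias by considering all potential opponents of the best arm is an old device. It appears in the analysis of Successive Rejects (Audibert et al., 2010) and recently for knockout tournaments (Huang et al., 2026).

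**Concentration.** Lemma 3.1 is the classical exponential moment argument (Hoeffding, 1963; Azuma, 1967). Summing such tails over sample counts to obtain $O(\Delta_i^{-2})$ is routine in regret analysis (Lattimore & Szepesvári, 2020). Our contribution is to run the Markov count over all arms and to observe that its normalization supplies the weights for this sum. We have not found this argument, or the bound (2), in earlier work.

**The non-stochastic setting.** Jamieson & Talwalkar (2015) analyzed SH for arbitrary convergent estimates, and Ivkin et al. (2021) added costs. Proposition 2.2 is a shortened form of those analyses.

## B PROOF FOR THE NON-STOCHASTIC SETTING

**Proof of Proposition 2.2.** Suppose $1\in A_s$, and let $W=\{i\in A_s:\hat\mu_i\ge\hat\mu_1\}$ at the end of rung $s$. If $W=\{1\}$, then arm 1 leads, so it survives and is returned if $s=S$.

Suppose instead that $|W|\ge2$. The common number of queries is at least $\lfloor b/c(A_s)\rfloor$. It is less than $m_i$ for every $i\in W\setminus\{1\}$, and hence less than $m_1$. Thus $m_i>b/c(A_s)$ for all $i\in W$, and

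$$c(W)\,\frac{b}{c(A_s)}\ <\ \sum_ic_im_i\ \le\ \frac b\eta .$$

So the prefix $W$ costs less than $c(A_s)/\eta$, and arm 1 survives.

It remains to rule out $|W|\ge2$ when $s=S$. In that case no earlier prefix was empty, so $c(A_S)\le C\eta^{1-S}$. If $\eta^S\ge C/\min_ic_i$, then $c(W)<\min_ic_i$, which is impossible. Otherwise $\eta^S\ge R$. Since $b\ge\eta C$, we get $m_1>b/c(A_S)\ge\eta^S\ge R$, which is also impossible. □

## C CONVENTIONS FOR THE STOCHASTIC SETTING

**Bounded gaps.** We use $\Delta_i\le1$ only to deduce $B\ge Sn$, and (2) holds without it. With unbounded gaps, $H_1$ could be so small that (1) admits a budget allowing no query at all. In Ivkin et al. (2021), the restriction appears as the hypothesis $\epsilon<1$ of their Lemma 3.1.

**The range of $\delta$.** Enlarging $c$ extends (1) from $\delta\le1/2$ to $\delta\le\delta_0$ for any fixed $\delta_0<1$. No single constant works for all $\delta<1$. To see this, take $\eta=2$ and $B=Sn$. Let arm 1 always return $3/4$, and let the other arms be Bernoulli with mean $2/3$. Then $H_1=144n$, so (1) holds, with base-2 logarithms, for $\delta=2^{-1/(144c)}$ and every $n$. The first rung queries each arm once. With probability tending to 1 as $n\to\infty$, more than $n/2$ arms return 1 and arm 1 is eliminated.
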